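# Approximating every ranking by a satisfiable CP-net, with applications to learning from noisy samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional preference network (CP-net) states preferences only between outcomes that differ in one variable, which limits how much of a user's ranking it can entail. We show that this limit disappears as the number $n$ of binary variables grows, if the net must be satisfiable but need not be acyclic. Every ranking is entailed by a complete satisfiable CP-net on the same variables, except on a fraction $O(1/\sqrt n)$ of the pairs. This rate is optimal, and for some rankings every acyclic net misses nearly half the pairs. The approximating nets can be exponentially large, so we also construct nets of polynomial size, with incomplete tables, and learn them from noisy comparisons in polynomial time. For an acyclic target of bounded in-degree and any distribution on its comparisons, the learned net entails all but $O(\log n/n)$ of the distribution. For a large enough constant in-degree this is optimal up to the logarithm, unless NP = RP. For a complete acyclic target of any in-degree, every error $\varepsilon$ is attainable when comparable pairs are drawn from a product distribution with marginals bounded away from 0 and 1. The learned nets entail the user's comparisons but need not reproduce the target's tables.

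*Keywords:* Preference learning; Conditional preference networks; Expressive power; Noisy samples; Hypothesis testing

## 1. Introduction

CP-nets [1] describe preferences over outcomes with many variables. Each rule says which value of one variable is better when everything else is held fixed. Two distant outcomes are comparable only if a chain of improving changes, one variable at a time, leads from one to the other.

Liu, Yao, Xiong, Liu and Wu [2] studied passive learning of CP-nets when each observed comparison is reversed with an unknown probability $p<1/2$. Besides recovering the user's net, they asked that the learned net $N$ entail the observations as often as the noise permits:

$$P(N\text{ entails a new observed comparison})\longrightarrow 1-p. \tag{1}$$

This paper concerns goal (1), which faces two obstacles.

The first is expressive. On sushi data, where users hold total orders, the fraction of pairs entailed by the nets of [2] stays below 1 even without noise. The authors explain this by the fact that a CP-net gives only a partial order. They do not determine how much must be lost.

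The second is computational. Their algorithm is polynomial in the largest possible size of a net, which is $n2^{n-1}$ for $n$ binary variables. The polynomial-time learner of Dimopoulos, Michael and Athienitou [3] assumes bounded in-degree, noise-free samples, and a restriction on the comparisons called transparency.

We address both obstacles with one idea: a small set of outcomes is deliberately misranked and used to carry improving chains between the others. The resulting nets may have cyclic dependency graphs, but they are satisfiable, so they never entail a comparison together with its reverse. Our contributions, for binary variables, are as follows.

1. **Every ranking is close to a CP-net.** For every ranking and every distribution of two independently drawn outcomes, a complete satisfiable net has loss at most $12/\sqrt n$ (Theorem 1). Under the uniform distribution, some ranking forces loss at least $1/(200\sqrt n)$ (Theorem 2).
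2. **Small nets suffice for utility models.** For polynomial utilities of fixed degree with coefficients of polynomial bit length, nets of polynomial size reach the same rate under the uniform distribution, up to logarithmic factors (Theorem 4).
3. **Transparency is unnecessary.** For acyclic targets of bounded in-degree, error $O(\log n/n)$ is attainable in polynomial time under any distribution, with noise (Theorem 5). For in-degree 87, error $c/n$ is not, for some $c>0$, unless NP = RP (Theorem 7).
4. **With independent variables, bounded in-degree is also unnecessary.** For complete acyclic targets and marginals bounded away from 0 and 1, error $\varepsilon$ is attainable in polynomial time, with a sample size logarithmic in $n$ (Theorem 6).

The polynomial-size nets have incomplete tables, as the definition in [2] allows.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats arbitrary rankings, Section 5 constructs small nets, and Section 6 learns them. Section 7 concludes.

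## 2. Related work

### 2.1. Expressive power

The inability of CP-nets to state trade-offs motivated TCP-nets [4] and Wilson's stronger statements [5]. Fargier and Mengin [6] compare these languages by the orders they represent exactly. Already the lexicographic order on two binary variables is not the order of a CP-net. Approximation has been studied in the opposite direction, with a CP-net replaced by a numerical model [7].

### 2.2. Learning CP-nets

Lang and Mengin [8] distinguish a net that entails the samples from one that merely does not contradict them. We use the stronger requirement, as do [2,3]. Finding an entailing acyclic net is NP-hard in general, but is tractable for bounded in-degree and transparent comparisons [3]. Other guarantees use queries [9,10] or noisy comparisons of outcomes differing in one variable [11].

Lexicographic models can be learned greedily [12], like decision lists [13], which also tolerate random noise [14]. The first stage of our learner follows this method.

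### 2.3. Techniques

Hamming codes give small connected dominating sets in the hypercube [15,16]. We use them to partition it into such sets. Our lower bound for rankings uses the easy half of the Diaconis–Graham inequality [17].

Goldsmith et al. [18] encode planning problems in CP-nets, using additional variables, to prove that dominance is PSPACE-complete. Our small nets also run computations, but add no variables. They borrow and restore existing ones, in the spirit of catalytic computation [19].

To our knowledge, earlier work gives neither a vanishing approximation error for all rankings nor a polynomial-time learner of entailing CP-nets from unrestricted noisy comparisons.

## 3. Background on CP-nets

Let $V$ be a set of $n$ binary variables and $\Omega=\{0,1\}^V$ the set of outcomes. The restriction of an outcome $a$ to $U\subseteq V$ is $a[U]$. Two outcomes that differ in one variable are *neighbors* and form a *swap*. A *ranking* is a strict total order on $\Omega$.

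**Definition 1.** A **CP-net** $N$ gives each variable $X$ a set of parents $Pa(X)\subseteq V\setminus\{X\}$ and a table. For each assignment $u$ of the parents, the table contains at most one of the rules $u:1\succ0$ and $u:0\succ1$. The net is **complete** if there is always exactly one rule, and **acyclic** if the parent graph is acyclic. Its **size** is its number of rules.

An *improving flip* changes one variable to the value preferred by an applicable rule. The net *entails* $(a,b)$, written $a\succ_N b$, if a nonempty sequence of improving flips leads from $b$ to $a$. It is *satisfiable* if no such sequence returns to its start, or equivalently if some ranking obeys all its rules. Acyclic nets are satisfiable [1].

**Definition 2.** Let $D$ be a distribution on pairs $(a,b)$ in which the user prefers $a$. The **error** of $N$ is

$$\operatorname{err}_D(N)=P_{(a,b)\sim D}(a\not\succ_N b).$$

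For a ranking $\succ$ and a distribution $\mu$ on $\Omega$, the **loss** of $N$ is

$$\operatorname{loss}_\mu(N)=2P(a\succ b,\ a\not\succ_N b),$$

where $a,b\sim\mu$ are independent. We omit $\mu$ when it is uniform.

A *noisy sample* is a draw from $D$, reversed independently with probability $p$. A satisfiable net entails it with probability between $(1-p)(1-\operatorname{err}_D(N))$ and $1-p$. Thus vanishing error gives (1). The order similarity of [2, Eq. (21)] equals $1-\operatorname{loss}(N)/(1-2^{-n})$.

**Example 1.** A user prefers outcomes with more ones and breaks ties arbitrarily. The net that copies this user's swaps has the rule $1\succ0$ for every variable. It entails only $3^n-2^n$ pairs, so its loss tends to 1. Theorem 1 shows that reversing a vanishing fraction of the swaps makes the loss tend to 0.

**Definition 3.** A **list** is a sequence $(Y_1,g_1),\dots,(Y_t,g_t)$, where the $Y_j$ are distinct variables and $g_j$ is a Boolean function whose arguments are among $Y_1,\dots,Y_{j-1}$. Its **width** is the largest number of arguments. A pair $(a,b)$ is **decided at position $j$** if $Y_j$ is the first listed variable on which $a$ and $b$ differ. It is decided **correctly** if also $a[Y_j]=g_j(a)$.

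The next fact underlies the ordering queries of [1].

**Lemma 1.** *List the variables of an acyclic net in topological order. Let $g_j$ give the preferred value of $Y_j$, chosen arbitrarily where no rule exists. This list decides every entailed pair correctly.*

**Proof.** In an improving sequence, consider the earliest listed variable that ever changes. Its parents are constant, so it changes exactly once, to its preferred value. Earlier variables do not change. □

## 4. Approximating rankings by CP-nets

### 4.1. Relay sets

Call $R\subseteq\Omega$ a *relay set* if it is connected under swaps and every outcome has a neighbor in it.

**Lemma 2.** *For $n\ge3$, $\Omega$ can be partitioned into $m\ge n/4$ relay sets of equal size.*

**Proof.** Let $m=2^r$ be the largest power of two with $2m+1\le n$. Then $m\ge n/4$. Write an outcome as $(e,y,z,v)$, where $e$ is one bit, $y$ and $z$ each have $m$ bits indexed by $\mathbb F_2^r$, and $v$ is the rest. Let $\sigma(y)\in\mathbb F_2^r$ be the sum of the indices at which $y$ is 1. For $c\in\mathbb F_2^r$ put

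$$R_c=\{e=0,\ \sigma(y)=c\}\ \cup\ \{e=1,\ \sigma(z)=c\}.$$

These sets have equal size and partition $\Omega$. If $e=0$, flipping the bit of $y$ with index $c+\sigma(y)$ gives a neighbor in $R_c$. The case $e=1$ is symmetric.

The set $R_c$ is the union of the subcubes $(0,y,*,*)$ with $\sigma(y)=c$ and $(1,*,z,*)$ with $\sigma(z)=c$. Every subcube of the first kind is joined to every subcube of the second kind by a flip of $e$. So $R_c$ is connected. □

### 4.2. Algorithm

We cut the ranking into levels and place two relay sets between consecutive levels. The first collects improving chains and the second distributes them.

**Algorithm 1.** Approximating a ranking

```
Input: ranking ≻ and distribution μ, with n ≥ 8;
Output: complete satisfiable CP-net N;
01  K = ⌈√(n/8)⌉;
02  Give outcome x the level max(1, ⌈K·μ{y : y ⪯ x}⌉);
03  Take the 2(K−1) sets of Lemma 2 with least μ-mass,
      and call them I_1, O_1, ..., I_{K−1}, O_{K−1};
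04  Let L_j be the remaining outcomes of level j, ordered by ≻;
05  For each j < K
06    Choose neighbors x_j ∈ I_j and x'_j ∈ O_j;
07    Order I_j so that outcomes nearer to x_j are better;
08    Order O_j so that outcomes nearer to x'_j are worse;
09  End
10  Concatenate, from worst to best, L_1, I_1, O_1, L_2, ..., L_K;
11  Let N orient every swap according to this order.
```

Distances in lines 07 and 08 are measured inside the relay set, and ties are broken arbitrarily. Line 03 is possible because $2(K-1)\le\sqrt{n/2}\le n/4$. A variable may have all others as parents, so the output can have exponential size.

### 4.3. Properties of the algorithm

**Theorem 1.** *For every ranking of $\{0,1\}^n$ and every distribution $\mu$, there is a complete satisfiable CP-net $N$ with $\operatorname{loss}_\mu(N)\le12/\sqrt n$. It agrees with the ranking on all but a fraction $6/\sqrt n$ of the swaps.*

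**Proof.** For $n<8$, copy the swaps of the ranking. Otherwise use Algorithm 1. Its output is complete and satisfiable because it comes from a total order.

Let $b\in L_i$ and $a\in L_j$ with $i<j$. From $b$, move to a neighbor in $I_i$ and follow a shortest path inside $I_i$ to $x_i$. Cross to $x_i'$, follow a shortest path inside $O_i$ to a neighbor of $a$, and move to $a$. Every step is improving, so $a\succ_N b$.

A pair can therefore be lost only if its outcomes have the same level or one of them lies in a chosen relay set. For fixed $b$, the better outcomes of the same level have mass at most $1/K$. The chosen relay sets have total mass at most $2(K-1)/m$. Hence

$$\operatorname{loss}_\mu(N)\le\frac2K+\frac{4(K-1)}m\le2\sqrt{\frac{32}n}<\frac{12}{\sqrt n}.$$

Outside the chosen sets, the new order agrees with the ranking. The fraction of swaps touching these sets is at most $4(K-1)/m<6/\sqrt n$. □

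The loss bound also holds for larger finite domains. Map each domain onto $\{0,1\}$ and use the preimages of the sets $R_c$, which are again relay sets.

### 4.4. Lower bounds

**Theorem 2.** *For every $n\ge2$ there is a ranking of $\{0,1\}^n$ for which every satisfiable CP-net, of any size, has loss at least $1/(200\sqrt n)$.*

**Proof.** Put $M=2^n$ and $r=\lceil\log_2n\rceil$. Label the variables by the binary expansions of $0,\dots,n-1$, viewed in $\mathbb F_2^r$. Classify each outcome by the parity of its number of ones and by the sum of the labels of its ones.

This map is linear and onto, because the labels include zero and all unit vectors. So every class has size $M/2^{r+1}>M/(4n)$. The labels are distinct, so the neighbors of any outcome lie in distinct classes. Take a ranking in which each class is an interval and all odd outcomes are below all even ones.

Let $N$ be satisfiable with loss $\theta<1/(200\sqrt n)$. Let $\rho(x)$ be the position of $x$ in the ranking, counted from the bottom. Let $\pi(x)$ be its position in a total order extending $\succ_N$. Let $\lambda(x)$ count the outcomes whose true comparison with $x$ is not entailed. Then

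$$\sum_x\lambda(x)=\theta M^2,\qquad |\pi(x)-\rho(x)|\le\lambda(x). \tag{2}$$

The inequality holds because every outcome that the two orders place on different sides of $x$ is counted in $\lambda(x)$.

Call $x$ *good* if $\rho(x)\le M/4$ and $\lambda(x)\le8\theta M$. By (2), at least $M/8$ outcomes are good.

A good $x$ has $\lambda(x)<3M/4$, so some outcome $y$ satisfies $y\succ_N x$. Let $h(x)$ be the lowest such outcome under $\pi$. It is a neighbor of $x$, since otherwise the first step towards it would give a lower one. The outcomes strictly between $x$ and $h(x)$ under $\pi$ are incomparable with $x$. Thus $0\le\pi(h(x))-1-\pi(x)\le\lambda(x)$, and (2) gives

$$-8\theta M\le\pi(h(x))-1-\rho(x)\le16\theta M. \tag{3}$$

The map $h$ takes few values. Since $x$ is odd, $h(x)$ is even and $\rho(h(x))\ge M/2+1$. By (2) and (3),

$$\lambda(h(x))\ge M/4-16\theta M\ge M/8.$$

So $h$ takes at most $8\theta M$ values.

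Each value also has few preimages. By (3), their positions $\rho(x)$ lie in an interval of length $24\theta M$, which meets at most $96\theta n+2$ classes. They are neighbors of one outcome, so each class contains at most one of them.

It follows that $M/8\le8\theta M(96\theta n+2)$, that is, $1\le6144\,\theta^2n+128\,\theta$. The right side is less than $0.16+0.64$, a contradiction. □

Cyclic dependencies are essential to Theorem 1.

**Proposition 1.** *For the ranking of Example 1, every acyclic CP-net has loss at least $1/2-O(\log n/\sqrt n)$.*

**Proof.** Let $t=\lceil\log_2n\rceil$. Let $E$ be the event that the list of Lemma 1 decides $(a,b)$ correctly within its first $t$ positions. By symmetry, $P(E)\le1/2$. If $a\succ_Nb$, then either $E$ holds or the outcomes agree on these $t$ variables, which has probability $2^{-t}$.

Condition on the values of these variables in $a$ and $b$. For $a\succ b$, the difference in the numbers of ones on the other variables must be at least $-t$. This difference is a centered binomial variable with $2(n-t)$ fair trials, so the conditional probability is at most $1/2+O(t/\sqrt n)$. Hence $P(a\succ b,\ a\succ_Nb)\le1/4+O(t/\sqrt n)$. □

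## 5. Constructing CP-nets of polynomial size

We now set aside a few variables to act as a controller. Usually their values have no special meaning. In one rare state they run a program on the other variables.

### 5.1. Running a program inside a CP-net

**Definition 4.** A **program** $B$ on a set $U$ of variables is an acyclic digraph with distinct nodes *start* and *end*. Every other node carries at most one instruction, either "test $X=c$" or "allow $X:=c$".

A **run** follows a path from start to end while maintaining an assignment of $U$. It may pass a test only if the test holds. At an allow instruction it may, but need not, make the change. Write $x\to_By$ if some run begins with $x$ and finishes with $y$. The program is **sound** if $\to_B$ has no cycle, including cycles of length one.

**Theorem 3.** *Let $s\ge n$, and partition $V$ into a nonempty set $U$ and sets $F,W$ with*

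$$|F|=f\ge2,\qquad |W|=2\lceil5\log_2s\rceil+2.$$

*Let $B$ be a sound program on $U$ with at most $s$ nodes, and let $\phi\in\{0,1\}^F$. In time polynomial in $s$ and $2^f$, one can write out a satisfiable, possibly incomplete CP-net $N$ of in-degree at most $|F|+|W|+2$ such that*

$$b[U]\to_Ba[U],\quad a[F]\ne\phi,\quad b[F]\ne\phi\quad\Longrightarrow\quad a\succ_Nb.$$

**Proof.** *Step 1: testing only one variable.* The controller cannot have all of $U$ as parents. Arrange $U$ as a binary tree of depth at most $\log_2n$, with root $Z$. We permit an allow instruction for a variable to be conditional on one of its two children in this tree.

Suppose that $X$ is a child of $P$. Replace a node "test $X=c$" by two parallel paths between two blank nodes, one for each $v\in\{0,1\}$:

> test $P=v$; allow $P:=1-v$ if $X=c$; test $P=1-v$; allow $P:=v$; test $P=v$.

The replacement can be traversed exactly when $X=c$, and every traversal restores all values. So the relation $\to_B$ is unchanged.

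Repeat until only $Z$ is tested. A test at depth $d$ becomes $T_d$ nodes, where $T_0=1$ and $T_d=6T_{d-1}+6$. Thus $T_d\le12^d\le n^4$, and the new program has at most $s^5$ nodes. Name them by distinct strings of $r=\lceil5\log_2s\rceil$ bits.

*Step 2: the rules.* Read an assignment of $W$ as $(\alpha,\omega,t)$. Here $\alpha,\omega\in\{0,1\}^r$, and the *phase* $t\in\{0,1,2,3\}$ is coded as $00,01,11,10$. For a node $q$, put $\langle q\rangle=(q,0^r,0)$.

Call the assignment of $F$ the *flag*. Enumerate its values along a cyclic Gray code as $\phi=\phi_0,\phi_1,\dots,\phi_J$, where $J=2^f-1\ge3$.

When the flag is $\phi_0$, the following flips are improving.

- If $W=\langle q\rangle$ for a node $q$, the change allowed by $q$ may be made. The phase may become 1, unless $q$ is a test that fails.
- In phase 1, any bit of $\omega$ may go from 0 to 1. The phase may become 2 if $(\alpha,\omega)$ is an arc of the program.
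- In phase 2, any bit of $\alpha$ may take the value of the corresponding bit of $\omega$. The phase may become 3 if $\alpha=\omega$.
- In phase 3, any bit of $\omega$ may go from 1 to 0. The phase may become 0 if $\omega=0^r$.

The only other improving flips are these.

- The flag may go from $\phi_i$ to $\phi_{i+1}$ for $1\le i<J$.
- At flag $\phi_J$, any bit of $W$ may move to its value in $\langle\text{start}\rangle$. The flag may become $\phi_0$ if $W=\langle\text{start}\rangle$.
- The flag may go from $\phi_0$ to $\phi_1$ if $W=\langle\text{end}\rangle$.
- At flag $\phi_1$, any bit of $W$ may move away from its value in $\langle\text{end}\rangle$.

The flips of a variable in $U$ depend only on $F\cup W$ and its tree children. The flips of a variable in $F\cup W$ depend only on $F\cup W\cup\{Z\}$. No flip is listed together with its reverse. So the flips define a CP-net of the stated in-degree, with at most $n2^{|F|+|W|+2}$ rules, each easily computed.

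*Step 3: entailment.* Starting from $b$, advance the flag to $\phi_J$, set $W$ to $\langle\text{start}\rangle$, and move to $\phi_0$. Follow the run, using one cycle of phases for each arc. Then move to $\phi_1$, set $W$ to $a[W]$, and advance the flag to $a[F]$. The result is $a$.

*Step 4: satisfiability.* Consider first a period in which the flag is $\phi_0$. While the phase is constant, each variable moves in at most one direction. The phase only advances cyclically. Between successive visits to phase 0, $W$ passes from $\langle q\rangle$ to $\langle q'\rangle$ for an arc $(q,q')$. Any test at $q$ has then succeeded, and $U$ is unchanged during the passage.

Now suppose that a closed improving sequence exists. Its flag cannot stay at $\phi_0$, since the digraph of the program is acyclic. Its flag cannot stay at another value, since each variable would then move in at most one direction. So the flag goes round its whole cycle one or more times. Each stay at $\phi_0$ begins at $\langle\text{start}\rangle$ and finishes at $\langle\text{end}\rangle$, and hence performs a run. At all other times $U$ is constant. These runs form a cycle of $\to_B$, contradicting soundness. □

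Step 3 turns a run into an explicit improving sequence of polynomial length. The guaranteed comparisons can therefore be certified without solving a general dominance problem.

### 5.2. Utility functions

The *average sensitivity* of a Boolean function is the sum, over its input bits, of the probability that flipping the bit changes the value at a uniform input. For the sign of a degree-$k$ polynomial in $m$ bits, Kane [20] bounds it by $\sqrt m(\log m)^{O(k\log k)}2^{O(k^2\log k)}$. For $k=1$ it is at most $\sqrt m$ [21].

**Theorem 4.** *Fix $k$. Let a ranking be given by an injective polynomial utility $u$ of degree at most $k$, with integer coefficients of polynomially many bits. A randomized polynomial-time algorithm writes out a satisfiable, possibly incomplete CP-net of in-degree $O(\log n)$ with expected loss at most $(\log n)^{O_k(1)}/\sqrt n$. For $k=1$, the expected loss is $O(\log n/\sqrt n)$.*

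Ties can be removed beforehand by replacing $u(x)$ with $2^nu(x)+\sum_i2^{i-1}x_i$.

**Proof.** We may assume that $n$ is large. Take $f=\lceil\log_2n\rceil$, and let $s=n^{O(1)}$ bound the size of the program below. Choose $S=F\cup W$ uniformly among sets of the size required by Theorem 3, so that $|S|=O(\log n)$. Put $U=V\setminus S$. Choose $z\in\{0,1\}^S$ uniformly, and define $u'(x)=u(x,z)$ on $\{0,1\}^U$. Finally, draw uniform $y_1,\dots,y_n\in\{0,1\}^U$ and form the $2n$ thresholds $u'(y_i)\pm\frac12$.

The program has one branch for each threshold $\theta$. The branch checks that $u'<\theta$, allows every variable of $U$ to take either value, and checks that $u'>\theta$. Every run increases $u'$, so the program is sound.

Each check has polynomially many nodes. Indeed, $2u'-2\theta$ is a sum of $T=n^{O(k)}$ integers, each present or absent according to at most $k$ variables. Add them in two's complement, column by column, reading the variables again as needed. It suffices to remember the column, the term, and a running total of at most $2T$. The resulting size bound does not depend on $S$ or $z$. Apply Theorem 3 with any $\phi$.

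We first bound the effect of replacing $u$ by $u'$. Let $\rho(x)$ be the position of $x$ in the ranking divided by $2^n$, and put $\Delta(x)=|\rho(x)-\rho(x[U],z)|$. Let $I$ be the average sensitivity of $h(a,b)=[u(a)>u(b)]$, a degree-$k$ threshold function of $2n$ bits.

If $x,x'$ are neighbors, then $|\rho(x)-\rho(x')|=P_b(h(x,b)\ne h(x',b))$. Replace the bits of a uniform $x$ by those of $z$, one at a time. Every intermediate outcome is uniform, so averaging over $S$ gives $E\Delta\le|S|I/n$.

If $u(a)>u(b)$ but $u'(a[U])\le u'(b[U])$, then

$$0<\rho(a)-\rho(b)\le2\max\{\Delta(a),\Delta(b)\}.$$

For fixed $a$, the probability that $0<\rho(a)-\rho(b)\le2\Delta(a)$ is at most $2\Delta(a)$. The corresponding bound holds for fixed $b$. So the displayed event has probability at most $4E\Delta$.

Next suppose that $u'(a[U])>u'(b[U])$ but no threshold separates the two values. Sort $a[U],b[U],y_1,\dots,y_n$ by $u'$, breaking ties at random. Then $a[U]$ is immediately above $b[U]$, which has probability $1/(n+2)$ by exchangeability.

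Adding the pairs that contain the flag $\phi$, we obtain

$$E\operatorname{loss}(N)\le2\left(\frac{4|S|I}n+\frac1{n+2}+\frac2n\right).$$

The cited bounds on $I$ finish the proof. □

In particular, suppose that a learning-to-rank method fits a linear score that misorders a fraction $\varepsilon$ of all pairs. The score can be converted into a polynomial-size CP-net with loss $\varepsilon+O(\log n/\sqrt n)$.

## 6. Learning CP-nets from noisy samples

The learner knows a number $\gamma>0$ with $1-2p\ge\gamma$, but need not know $p$. It learns a list by hypothesis testing and then converts the list into a net. Throughout, $0<\varepsilon,\delta\le1/2$.

### 6.1. Testing a rule

A *candidate* is a triple $\kappa=(T,Y,g)$, where $T\subset V$, $Y\notin T$, and the arguments of $g$ lie in $T$. For $(a,b)\sim D$, define

$$\begin{aligned}
A(T)&=P(a[T]=b[T]),\\
c(\kappa)&=P(a[T]=b[T],\ a[Y]\ne b[Y]),\\
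e(\kappa)&=P(a[T]=b[T],\ a[Y]\ne b[Y],\ a[Y]\ne g(a)).
\end{aligned}$$

Noise does not affect $A$ or $c$. It changes the probability of the third event to

$$d(\kappa)=p\,c(\kappa)+(1-2p)\,e(\kappa). \tag{4}$$

Hats denote frequencies in the noisy sample. To test $H_0:e(\kappa)=0$ against $H_1:e(\kappa)>0$, fix a tolerance $\eta$ and use the statistic

$$\zeta(\kappa)=\frac{\hat d(\kappa)-2\eta}{\hat c(\kappa)},$$

with value $-\infty$ if $\hat c(\kappa)=0$.

**Lemma 3.** *Suppose that $\hat c$ and $\hat d$ are within $\eta$ of their expectations for $\kappa$ and $\kappa^*$. If $e(\kappa^*)=0$ and $\zeta(\kappa)\le\zeta(\kappa^*)$, then $e(\kappa)\le4\eta/\gamma$.*

**Proof.** By (4), $\hat d(\kappa^*)\le p\hat c(\kappa^*)+2\eta$, so $\zeta(\kappa)\le\zeta(\kappa^*)\le p$. Hence $\hat d(\kappa)\le p\hat c(\kappa)+2\eta$. This also holds when $\hat c(\kappa)=0$, since then $\hat d(\kappa)=0$. Therefore $d(\kappa)\le pc(\kappa)+4\eta$, and (4) gives the claim. □

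### 6.2. From a list to a CP-net

Put $L=f+2\lceil5\log_2(5n^22^w)\rceil+2$. A set $S$ *spoils* position $j$ of a list if it contains $Y_j$ or an argument of $g_j$.

**Lemma 4.** *Take a list of width at most $w$, a set $S$ of $L<n$ variables, a subset $F\subseteq S$ of size $f\ge2$, and $\phi\in\{0,1\}^F$. In time polynomial in $n,2^w,2^f$, one can write out a satisfiable net of in-degree at most $L+2$. It entails every pair $(a,b)$ that is decided correctly at an unspoiled position and has $a[F],b[F]\ne\phi$.*

**Proof.** Let $U=V\setminus S$. For each unspoiled $j$ and each assignment $u$ of the arguments of $g_j$, give the program one path. The path tests that the arguments equal $u$ and that $Y_j=1-g_j(u)$. It then allows $Y_j:=g_j(u)$ and tests that this change was made. Finally, it allows both values for every variable of $U\setminus\{Y_1,\dots,Y_j\}$.

The program has at most $5n^22^w$ nodes, and $b[U]\to_Ba[U]$ for every pair in the statement.

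Suppose that some runs form a cycle, and let $j$ be the least position they use. The variables listed before $Y_j$ never change. Only runs using position $j$ change $Y_j$, and all of them change it in the same direction. This is impossible. So the program is sound and Theorem 3 applies. □

### 6.3. Algorithm

Variant A is given a bound $k$ on the in-degree of the target. Variant B is instead given a lower bound $\beta$ on the marginal probabilities of the variables.

| | Variant A | Variant B |
|---|---|---|
| $w$ | $k$ | $\lceil(4/\beta)\ln(4/\varepsilon)\rceil$ |
| $f$ | $\lceil\log_2n\rceil$ | $\lceil\log_2(8/\varepsilon)\rceil$ |
| $\eta$ | $\gamma\varepsilon/(6n)$ | $\beta\gamma\varepsilon/(32w)$ |
| $\kappa$ is admissible if | $g$ has at most $k$ arguments | $\hat c(\kappa)\ge\beta\hat A(T)/4$ |
| Stopping condition | $T=V$ | $\hat A(T)\le\varepsilon/4$ |

**Algorithm 2.** Learning a satisfiable CP-net

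```
Input: noisy samples and the parameters above, with L < n;
Output: satisfiable CP-net N;
01  Start with T = ∅ and an empty list;
02  While the stopping condition fails and some (T,Y,g) is admissible
03    Choose an admissible (T,Y,g) with least ζ;
04    Append (Y,g) to the list and add Y to T;
05  End
06  Let the load of X be the sum of ĉ over the positions that {X} spoils;
07  Let S be the L variables of least load, and F any f of them;
08  Let φ be the assignment of F that occurs in the fewest samples;
09  Return the net of Lemma 4.
```

### 6.4. Computational complexity analysis

Regard $k$ and $\beta$ as constants. Variant A has $n$ rounds, each with $O(n^{k+1})$ candidates.

In variant B, each round multiplies $\hat A(T)$ by at most $1-\beta/4$. So there are at most $w$ rounds, and the list has width at most $w$. For each $Y$, the best $g$ is found by a majority vote in each of at most $2^w=\operatorname{poly}(1/\varepsilon)$ rows.

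Call the sample *accurate* if all frequencies that the algorithm could use are within $\eta$ of their expectations. These are $\hat A$, $\hat c$, $\hat d$, and the frequencies of the events "$a[F]=\phi$ or $b[F]=\phi$". The logarithm of their number is $O(n)$ in variant A and $O(w\log n+2^w)$ in variant B. By Hoeffding's inequality and a union bound, the sample is accurate with probability at least $1-\delta$ at sizes

$$O\!\left(\frac{n^2(n+\log(1/\delta))}{\gamma^2\varepsilon^2}\right)\ \text{(A)},\qquad \frac{\operatorname{poly}(1/\varepsilon)}{\gamma^2}\log\frac n\delta\ \text{(B)}. \tag{5}$$

Both variants thus run in time polynomial in $n$, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$, including the time to write out the tables. This is the meaning of polynomial time in Theorems 5 and 6.

### 6.5. Properties of the algorithm

**Theorem 5.** *Fix $k$. Let $N_0$ be an acyclic binary CP-net of in-degree at most $k$, and let $D$ be any distribution on the pairs it entails. From noisy samples, one can find in polynomial time a satisfiable, possibly incomplete CP-net $N$ of in-degree $O(\log n)$ such that, with probability at least $1-\delta$,*

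$$\operatorname{err}_D(N)\le\varepsilon+O_k\!\left(\frac{\log n}n\right).$$

**Proof.** Use variant A, for which $L=O_k(\log n)$. If $L\ge n$, the bound is trivial. Otherwise assume that the sample is accurate.

At each round, let $Y$ be the first variable outside $T$ in a topological order of $N_0$, and let $g$ give its preferred values. All earlier variables lie in $T$. So $(T,Y,g)$ is admissible and has $e=0$ by Lemma 1. By Lemma 3, the chosen candidate has $e\le4\eta/\gamma$.

The final list contains every variable, so it decides every pair. By Lemma 4, a pair can fail to be entailed only in three ways.

- It is decided incorrectly. This has probability at most $4n\eta/\gamma$.
- It is decided at a spoiled position. The loads sum to at most $k+1$, so this has probability at most $(k+1)L/n+n\eta$.
- It contains the flag $\phi$. Each sample contains at most two flags, so this has probability at most $2^{1-f}+\eta$.

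The sum is at most $\varepsilon+((k+1)L+2)/n$. □

The proof uses only that some list of width $k$ decides all comparisons correctly. It therefore also covers users whose lexicographic preferences have this form and are represented exactly by no CP-net.

Next we adopt the independence assumption of [2]. Let $\mu$ be an unknown product distribution with all marginals in $[\beta,1-\beta]$. Draw two outcomes independently and keep the pair if it is comparable:

$$D(a,b)\propto\mu(a)\mu(b)\qquad\text{for }a\succ_{N_0}b. \tag{6}$$

Comparability may be exponentially rare, so conditioning on it can distort the distribution greatly. The following bound survives the conditioning.

**Lemma 5.** *Let $N_0$ be complete and acyclic, and let $D$ satisfy (6). If $\kappa=(T,Y,g)$ and $Pa(Y)\subseteq T$, then $c(\kappa)\ge\beta A(T)/2$.*

**Proof.** Take an entailed pair $(a,b)$ that agrees on $T\cup\{Y\}$. The preferred value of $Y$ is the same in both outcomes. If they have this value, flip $Y$ in $b$, which makes $b$ worse. Otherwise flip $Y$ in $a$, which makes $a$ better.

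The new pair is entailed, agrees on $T$, and differs on $Y$. The map is at most two-to-one and multiplies probability by at least $\beta/(1-\beta)$. Hence

$$c(\kappa)\ge\frac{\beta}{2(1-\beta)}\bigl(A(T)-c(\kappa)\bigr),$$

which gives $c(\kappa)\ge\beta A(T)/(2-\beta)$. □

**Theorem 6.** *Fix $\beta\in(0,1/2]$. Let $N_0$ be a complete acyclic binary CP-net of any in-degree and size, and let $D$ satisfy (6). From $\operatorname{poly}(1/\varepsilon)\,\gamma^{-2}\log(n/\delta)$ noisy samples, one can find in polynomial time a possibly incomplete CP-net that, with probability at least $1-\delta$, is satisfiable and has error at most $\varepsilon$.*

**Proof.** Use the parameters of variant B. First suppose that $n\ge w+L$, run Algorithm 2, and assume that the sample is accurate.

While $\hat A(T)>\varepsilon/4$, we have $T\ne V$. Consider the candidate with $e=0$ from the proof of Theorem 5. By Lemma 5 it satisfies

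$$\hat c\ge\tfrac\beta2(\hat A(T)-\eta)-\eta\ge\tfrac\beta4\hat A(T),$$

so it is admissible. Thus the loop reaches its stopping condition, and every chosen candidate has $e\le4\eta/\gamma$.

Listed variables have positive load and the others have load zero, so $S$ spoils no position. Counting undecided pairs, incorrect decisions and pairs containing $\phi$ gives

$$\operatorname{err}_D(N)\le\left(\frac\varepsilon4+\eta\right)+\frac{4w\eta}\gamma+\left(\frac\varepsilon4+\eta\right)\le\varepsilon.$$

Now suppose that $n<w+L$. Since $L=O(\log n+w)$, we have $n=O(\log(1/\varepsilon))$. Every correctly oriented swap has $D$-probability at least $\beta^{2n}=\varepsilon^{O(1)}$. Its expected sample frequency exceeds that of its reverse by at least $\gamma\beta^{2n}$. By Hoeffding's inequality, majority votes on $O(\gamma^{-2}\beta^{-4n}(n+\log(1/\delta)))$ samples orient all swaps correctly with probability at least $1-\delta$. The resulting net has error 0 and size $n2^{n-1}=\operatorname{poly}(1/\varepsilon)$. □

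### 6.6. A lower bound for polynomial-time learners

With $\varepsilon=1/n$, Theorem 5 gives error $O(\log n/n)$. We show that at most the logarithm can be removed in general.

Feige [22] proved the following for some $\varepsilon_0>0$. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied.

**Theorem 7.** *There is a constant $c>0$ with the following property. Suppose that a randomized polynomial-time learner outputs a satisfiable CP-net of error at most $c/n$ with probability at least $2/3$, for every complete acyclic binary target of in-degree at most 87 and every distribution on its entailed pairs. Then NP = RP. This holds without noise, and for any representation of the output whose rules can be evaluated in polynomial time.*

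**Proof.** *The target.* Take a formula as above. Introduce variables $P_C,Q_C$ for each clause $C$, and $E_i,Z_i,M_i^0,M_i^1$ for each propositional variable $x_i$. Write $i\in C$ if $x_i$ occurs in $C$. Define two conditions on outcomes.

- $\mathrm{on}(i)$: $P_C=1$ for some $C\ni i$.
- $\mathrm{st}(i,v)$: $\mathrm{on}(i)$ is false, $E_i=1$, $Z_i=v$, and $E_j=Z_j=0$ for every $j\ne i$ sharing a clause with $i$.

For a truth assignment $\xi$, the net $N_\xi$ has the following tables. A variable prefers 0 whenever its condition fails.

| Variable | Prefers 1 exactly when |
|---|---|
| $P_C$ | never |
| $E_i$ | $\mathrm{on}(i)$ |
| $Z_i$ | $\mathrm{on}(i)$, or $E_i=\xi_i=1$ |
| $M_i^v$ | $\mathrm{st}(i,v)$ |
| $Q_C$ | for some literal "$x_i=v$" of $C$: $\mathrm{st}(i,v)$, $M_i^{1-v}=1$ and $M_i^v=0$ |

The net is complete and acyclic, with in-degree at most $3(5+11+11+2)=87$. Call a swap *hidden* if it changes some $Z_i$ while $E_i=1$ and $\mathrm{on}(i)$ is false. All other swaps are *visible*, and their orientation does not depend on $\xi$.

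*The distribution.* Let $\Omega_C$ be the subcube in which only the following variables may be 1: $P_C$, the four variables of each $i\in C$, and $Q_{C'}$ for each clause $C'$ sharing a variable with $C$. It has dimension at most 26. By the table, every swap leaving $\Omega_C$ is visible and leads to a worse outcome.

Let $b_C$ and $a_C$ be the outcomes whose only 1 is at $P_C$ and $Q_C$, respectively. Let $\mathcal L_C$ consist of $(a_C,b_C)$ and all correctly oriented visible swaps with an endpoint in $\Omega_C$. Then $|\mathcal L_C|\le2^{27}n$. The distribution $D$ picks a uniform clause $C$ and then a uniform member of $\mathcal L_C$. It can be sampled without knowing $\xi$.

Let $o_i^v$ be the outcome with $E_i=1$, $Z_i=v$, and all other variables 0. If $\xi$ satisfies $C$ through the literal $x_i=v$, the following sequence is improving in $N_\xi$.

1. From $b_C$, raise $E_i$, raise $Z_i$ if $v=0$, and lower $P_C$. This gives $o_i^{1-v}$.
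2. Raise $M_i^{1-v}$, change $Z_i$ to $v$, and raise $Q_C$.
3. Lower $E_i$, then $Z_i$ if necessary, and then $M_i^{1-v}$. This gives $a_C$.

So for a satisfying assignment $\xi$, the distribution $D$ is supported on pairs entailed by $N_\xi$.

*What an entailing net reveals.* Let $H$ be any satisfiable net that entails all of $\mathcal L_C$. We claim that

$$o_i^v\succ_Ho_i^{1-v}\quad\text{for some literal }x_i=v\text{ of }C. \tag{7}$$

No flip of $H$ can oppose a swap in $\mathcal L_C$, since that would close a cycle. Hence improving sequences starting in $\Omega_C$ stay there, and their visible flips obey the table.

Take such a sequence from $b_C$ to $a_C$, and let $o$ be an outcome from which it raises $Q_C$. Then $o$ satisfies $\mathrm{st}(i,v)$, $M_i^{1-v}=1$ and $M_i^v=0$ for some literal $x_i=v$ of $C$.

Consider the first outcome of the sequence that satisfies any condition $\mathrm{st}(j,v')$. No $M$ or $Q$ variable can have been raised before it, so this outcome is $o_j^{v'}$. From then on $P_C=0$, so no $E$ variable can rise. Since $o[E_i]=1$, we get $j=i$ and $o\succ_Ho_i^{v'}$.

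On the other hand, every $M$ variable equal to 1 in $o$ prefers 0. Once these are lowered, every $Q$ variable prefers 0, and lowering those gives $o_i^v$. All these swaps are in $\mathcal L_C$, so $o_i^v\succ_Ho$. Satisfiability forces $v'=1-v$, which proves (7).

*Decoding.* Run the learner on $D$, stopping it at its time bound, and let $H$ be its output. Set $\xi_i'=v$ if some $\Omega_C$ contains an $H$-improving sequence from $o_i^{1-v}$ to $o_i^v$. If this does not determine a unique value, choose one arbitrarily. The subcubes have constant size, so this takes polynomial time.

If $H$ is satisfiable, the two directions cannot both occur. By (7), $\xi'$ then satisfies every clause $C$ for which $H$ entails all of $\mathcal L_C$. With $c=\varepsilon_0/2^{28}$, error at most $c/n$ leaves at most a fraction $\varepsilon_0/2$ of other clauses.

Accept if $\xi'$ satisfies more than a fraction $1-\varepsilon_0$ of the clauses. Satisfiable formulas are accepted with probability at least $2/3$, and formulas of the other kind are never accepted. Hence NP = RP. □

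## 7. Conclusion

In the worst case over rankings of $n$ binary variables, the best order similarity of a satisfiable CP-net is $1-\Theta(1/\sqrt n)$. The shortfall caused by using a partial order, observed in [2], therefore vanishes as $n$ grows, although it persists for acyclic nets. Allowing satisfiable outputs also makes goal (1) attainable in polynomial time. Bounded in-degree gives error $O(\log n/n)$ under any distribution. Independent variables with nondegenerate marginals give arbitrarily small error for every complete acyclic target.

These results are asymptotic. The constants and polynomial degrees are large, and the upper bounds say nothing about experiments with three or five variables. The learned nets need not have the user's dependency graph, and they may order pairs that the target leaves incomparable.

Three questions remain. Can the logarithmic gap between Theorems 5 and 7 be closed? Can the small nets be given complete tables or constant in-degree? How does the optimal approximation rate depend on the sizes of the domains?

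## References

[1] C. Boutilier, R.I. Brafman, C. Domshlak, H.H. Hoos, D. Poole, CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements, Journal of Artificial Intelligence Research 21 (2004) 135–191.

[2] J. Liu, Z. Yao, Y. Xiong, W. Liu, C. Wu, Learning conditional preference network from noisy samples using hypothesis testing, Knowledge-Based Systems (2012), doi:10.1016/j.knosys.2012.11.006.

[3] Y. Dimopoulos, L. Michael, F. Athienitou, Ceteris paribus preference elicitation with predictive guarantees, in: Proceedings of IJCAI, 2009, pp. 1890–1895.

[4] R.I. Brafman, C. Domshlak, S.E. Shimony, On graphical modeling of preference and importance, Journal of Artificial Intelligence Research 25 (2006).

[5] N. Wilson, Extending CP-nets with stronger conditional preference statements, in: Proceedings of AAAI, 2004, pp. 735–741.

[6] H. Fargier, J. Mengin, A knowledge compilation map for conditional preference statements-based languages, in: Proceedings of AAMAS, 2021; arXiv:2102.04107.

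[7] C. Domshlak, F. Rossi, K.B. Venable, T. Walsh, Reasoning about soft constraints and conditional preferences: complexity results and approximation techniques, in: Proceedings of IJCAI, 2003; arXiv:0905.3766.

[8] J. Lang, J. Mengin, The complexity of learning separable ceteris paribus preferences, in: Proceedings of IJCAI, 2009, pp. 848–853.

[9] F. Koriche, B. Zanuttini, Learning conditional preference networks, Artificial Intelligence 174 (2010) 685–703.

[10] E. Alanazi, M. Mouhoub, S. Zilles, The complexity of learning acyclic conditional preference networks, arXiv:1801.03968.

[11] F. Labernia, B. Zanuttini, B. Mayag, F. Yger, J. Atif, Online learning of acyclic conditional preference networks from noisy data, in: Proceedings of ICDM, 2017.

[12] R. Booth, Y. Chevaleyre, J. Lang, J. Mengin, C. Sombattheera, Learning conditionally lexicographic preference relations, in: Proceedings of ECAI, 2010.

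[13] R.L. Rivest, Learning decision lists, Machine Learning 2 (1987) 229–246.

[14] M. Kearns, Efficient noise-tolerant learning from statistical queries, Journal of the ACM 45 (1998) 983–1006.

[15] W. Duckworth, P.E. Dunne, A.M. Gibbons, M. Zito, Leafy spanning trees in hypercubes, Applied Mathematics Letters 14 (2001) 801–804.

[16] J.R. Griggs, Spanning trees and domination in hypercubes, arXiv:1905.13292.

[17] P. Diaconis, R.L. Graham, Spearman's footrule as a measure of disarray, Journal of the Royal Statistical Society B 39 (1977) 262–268.

[18] J. Goldsmith, J. Lang, M. Truszczyński, N. Wilson, The computational complexity of dominance and consistency in CP-nets, Journal of Artificial Intelligence Research 33 (2008) 403–432.

[19] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman, Computing with a full memory: catalytic space, in: Proceedings of STOC, 2014.

[20] D.M. Kane, The correct exponent for the Gotsman–Linial conjecture, Computational Complexity 23 (2014) 151–175.

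[21] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[22] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998) 634–652.
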